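\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textbf{Proof:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Exact Storage Cost of Estimating High Containment\\ with Mergeable Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minwise hashing is \emph{mergeable}: the sketch of a union can be computed from the sketches of its parts. Li and K\"onig showed that, when a small set is mostly contained in a large one, the order of the hashed values gives a much better estimate of the \emph{containment} than their equality does. How accurate can the estimate be if the sketch is also free to change? In this paper, we answer this question, with the exact constant, for pairs of low resemblance and high containment. For a size ratio $\rho\to0$ and any containment $T\in[0.9,1)$, the smallest mean square error attainable with $B$ bits per set is asymptotically $H_0(1-T)^2/(\rho B\ln(1/T))$, where $H_0=3.257\ldots$. The lower bound holds for every mergeable sketch and every estimator. It is attained by an entropy-coded Flajolet--Martin sketch. In this range, a minwise hash is therefore worth between $3.25$ and $3.44$ bits. We also show that the formula fails for small $T$, where a minwise hash is worth $(1+o(1))\log_2(1/T)$ bits.
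\end{abstract}

\section{Introduction}

Many tasks in search and databases come down to estimating the overlap of two sets from short summaries. Consider $S_1,S_2\subseteq\Omega=\{0,1,\ldots,D-1\}$, and write
\[
f_1=|S_1|\ \ge\ f_2=|S_2|,\qquad a=|S_1\cap S_2|,\qquad R=\frac{a}{f_1+f_2-a},\qquad T=\frac{a}{f_2}.
\]
Here $R$ is the \emph{resemblance} and $T$ is the \emph{containment}. \emph{Minwise hashing}~\cite{Broder} stores the minimum of each of $k$ random hash functions over a set. The two minimums are equal with probability $R$.

Li and K\"onig~\cite{LK11} used all three outcomes ($<$, $=$, $>$) of the comparison. For known $f_1$ and $f_2$, their maximum likelihood estimator (MLE) satisfies
\begin{align}\label{eqn_LK}
\Var(\hat a_{MLE})=\frac1k\,\frac{(f_1+f_2-a)^2}{\frac{f_1+f_2}{a}+\frac{f_2}{f_1-a}+\frac{f_1}{f_2-a}}+O\left(\frac1{k^2}\right).
\end{align}
This optimizes the estimator for one table of counts from one sketch. We optimize over the sketch as well.

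\subsection{Containment at Low Resemblance}

The gain in~\cite{LK11} is largest when $f_2/f_1$ is small, which forces $R$ to be small, and $T$ is high. This case arises, for example, when a short column is tested as a foreign key into a long one~\cite{Zhang,Nazi}. As $f_2/f_1\to0$, the leading term of (\ref{eqn_LK}) gives
\begin{align}\label{eqn_LKT}
\Var(\hat T_{MLE})\sim\frac{f_1}{f_2}\cdot\frac{T(1-T)}{k}.
\end{align}

Later work found better estimators and smaller registers for particular sketches. Examples are the intersection estimators of~\cite{Ting,CKY}, the HyperLogLog containment estimator of~\cite{Nazi}, HyperMinHash~\cite{YW}, and SetSketch~\cite{Ertl}. For unrestricted summaries, communication complexity gives lower bounds for set intersection~\cite{PSW} and for sparse correlated bits~\cite{Liu}, without the leading constant. For balanced correlated bits, the minimax constant is known~\cite{HLPS}.

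\subsection{Mergeable Sketches}

A map $\sigma$ on the subsets of $\Omega$ is \emph{mergeable} if $\sigma(S\cup S')$ is a function of $\sigma(S)$ and $\sigma(S')$. Such a sketch can be built in one pass over data with duplicates, or from overlapping shards. Minwise hashing, HyperLogLog, and Bloom filters are mergeable. On the other hand, $b$-bit minwise hashing~\cite{LK10} is not, because the low bits do not determine which of two minimums is smaller.

We let $\sigma$ depend on a shared random seed, which is not charged for, and require mergeability for every seed. States are stored with a prefix-free code, which may depend on the seed. The sketch \emph{uses $B$ bits} if the expected code length is at most $B$ for every set.

Exact constants for mergeable sketches have been studied for the \emph{cardinality} of one set. Pettie and Wang~\cite{PW} showed that the entropy of the Flajolet--Martin sketch~\cite{FM} is governed by
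\begin{align}\label{eqn_H0}
h_0=\int_0^\infty h(e^{-t})\frac{dt}{t}=2.2577\ldots,\qquad H_0=\frac{h_0}{\ln2}=3.2572\ldots,
\end{align}
where $h$ is the binary entropy in nats. They proved that this sketch is optimal for counting within the subclass of \emph{linearizable} sketches. The lower bounds of Pettie, Wang and Yin~\cite{PWY} and the tight fixed-capacity bounds of Jiang, Wang and Yao~\cite{JWY} concern the same subclass. These are the results closest to ours. We know of no earlier exact optimality result for containment among mergeable sketches, even linearizable ones.

\subsection{The Optimal Storage Factor}

As in~\cite{LK11}, an estimator sees the two sketches and the sizes $f_1,f_2$. It also sees the seed. We assume that the sets and the dictionary are large. Fix any function $D=D(B)$ with $B^{20}\le D\le2^B$ for large $B$. For $\rho>0$ and an open interval $I$, let
\begin{align}\label{eqn_risk}
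\mathcal R(B,\rho,I)=\inf\ \sup\ B\,\frac{f_2}{f_1}\,\E(\hat T-T)^2 .
\end{align}
The infimum is over all mergeable sketches that use $B$ bits and all estimators. The supremum is over all pairs with $f_1\ge B^9$, $\rho/2\le f_2/f_1\le2\rho$, and containment in $I$. The exponents $9$ and $20$ are chosen for convenience.

The \emph{storage factor} $V(T)$ is the limit of (\ref{eqn_risk}) as first $B\to\infty$, then $\rho\to0$, and then $I$ shrinks to $T$. Every statement about $V(T)$ below holds for both the lower and the upper limit.

\begin{theorem}\label{thm_main}
For every $T\in[0.9,1)$,
\begin{align}\label{eqn_main}
V(T)=H_0\,\frac{(1-T)^2}{\ln(1/T)} .
\end{align}
The upper bound is attained by a sketch that depends on neither $T$ nor $\rho$. The lower bound holds even if the estimator is given all of $S_2$.
\end{theorem}

Some restriction on $T$ is necessary.

\begin{theorem}\label{thm_low}
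For $0<T<0.9$,
\[
3.43\,T(1-T)\le V(T)\le H_0\frac{(1-T)^2}{\ln(1/T)}.
\]
As $T\to0$, $V(T)=(1+o(1))\,T\log_2(1/T)$. In particular, (\ref{eqn_main}) is false for small $T$.
\end{theorem}

Our main contribution is the lower bound in Theorem~\ref{thm_main}. We express both the entropy of an arbitrary mergeable sketch and its information about $T$ through one quantity, the posterior probability that a given element changed the sketch. A sketch can gain information over Flajolet--Martin in two ways. It can make the time for which an element matters less random, or it can make the posterior vary from state to state. We show that, for $T\ge0.9$, neither gain pays for the entropy it costs.

Throughout, we write
\begin{align}\label{eqn_F}
\kappa=1-T,\qquad F_T(x)=\frac{x}{1-\kappa x},\qquad L(T)=\int_0^\infty F_T(e^{-t})\,dt=\frac{\ln(1/T)}{\kappa}.
\end{align}
The right side of (\ref{eqn_main}) is then $\kappa H_0/L(T)$.

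\section{Estimators for Thresholded Minwise Hashing}

Fix an integer $m$, and let $\gamma_j=e^{-j/m}$ for $0\le j\le\lceil2m\ln D\rceil$. Let $e_j(y)$, $y\in\Omega$, be independent exponential variables of mean 1. From each minimum we keep one bit,
\[
u_j(S)=1\Big\{\min_{y\in S}e_j(y)\le\gamma_j\Big\}.
\]
The bits are independent, $\PP(u_j(S)=0)=e^{-\gamma_j|S|}$, and sketches are merged by bitwise OR. This is a smoothed form of the Flajolet--Martin sketch. Its compression is known~\cite{Lang,PW}, and we include the short argument.

\begin{lemma}\label{lem_bits}
The sketch can be stored using $H_0m+O(\log m+\log\log D)$ bits.
\end{lemma}
\begin{pf}
Use one flag bit for the all-zero state. For other states, use the Shannon code of the uniform mixture of the product laws that correspond to the sizes $e^{i/m}$, $0\le i\le\lceil m\ln D\rceil$. Given $|S|=f\ge1$, take a grid size $f'\in[f,e^{1/m}f]$. With $t=\gamma_jf$ and $t'=\gamma_jf'$, the cross entropy of bit $j$ is
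\[
e^{-t}t'-(1-e^{-t})\ln(1-e^{-t'})\le e^{1/m}h(e^{-t}).
\]
Since $h(e^{-t})$ is unimodal, the sum over $j$ is at most $mh_0+O(1)$ nats. The mixture adds the logarithm of the number of grid sizes.
\end{pf}

In this section $\rho=f_2/f_1$. Put $t_j=\gamma_jf_1$ and $q_j=e^{-t_j}$. A threshold bit retains order information, which the lowest bit of a sparse set's minimum does not:
\begin{align}\label{eqn_cells}
\PP\big(u_j(S_1)=0,\ u_j(S_2)=1\big)=q_j(1-e^{-\rho\kappa t_j}),\qquad \PP\big(u_j(S_2)=1\big)=1-e^{-\rho t_j}.
\end{align}
The first event plays the role of the cell $\{z_1>z_2\}$ in~\cite{LK11}. Choose a target $\kappa_0\in[0,1)$ and a cutoff $\tau\in(0,\infty]$, and let
\[
Y=\sum_{j:\,t_j\le\tau}u_j(S_2)\,\frac{1-u_j(S_1)-\kappa_0q_j}{1-\kappa_0q_j}.
\]
By (\ref{eqn_cells}), $\E Y=\psi(\kappa)$ for a known increasing function $\psi$. Let $\hat\kappa\in[0,1]$ minimize $|\psi(\hat\kappa)-Y|$, and let $\hat T=1-\hat\kappa$.

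\begin{lemma}\label{lem_mse}
Let $m,f_1\to\infty$ and then $\rho\to0$. Uniformly in $\kappa$, with $q=e^{-t}$,
\begin{align}\label{eqn_mse}
\rho m\,\E(\hat T-T)^2\le\int_0^\tau\frac{\kappa q(1-2\kappa_0q)+\kappa_0^2q^2}{(1-\kappa_0q)^2}\,dt\ \bigg/\left(\int_0^\tau\frac{q\,dt}{1-\kappa_0q}\right)^2+o(1).
\end{align}
At $\kappa=\kappa_0$, the ratio equals $\kappa\big/\int_0^\tau F_T(e^{-t})\,dt$.
\end{lemma}
\begin{pf}
The mean square error is at most $\Var(Y)/\min_{[0,1]}(\psi')^2$. By independence and (\ref{eqn_cells}),
\[
\Var(Y)\le\sum_{t_j\le\tau}\frac{q_j(1-e^{-\rho\kappa t_j})(1-2\kappa_0q_j)+(1-e^{-\rho t_j})\kappa_0^2q_j^2}{(1-\kappa_0q_j)^2},\qquad
\psi'\ge\rho\sum_{t_j\le\tau}\frac{t_jq_je^{-\rho t_j}}{1-\kappa_0q_j}.
\]
After division by $\rho m$, both are Riemann sums in $\ln t$ with mesh $1/m$ and integrands $O(te^{-t})$. They converge to the two integrals in (\ref{eqn_mse}).
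\end{pf}

Taking $\tau=\infty$ and $m=(1-o(1))B/H_0$, we obtain
\begin{align}\label{eqn_upper}
V(T)\le\kappa H_0/L(T)\qquad\text{for all }0<T<1.
\end{align}

\subsection{Discarding Bits for Low Containment}

For small $T$, the bits with large $t_j$ are not worth storing. They can be dropped without losing mergeability, much as HyperMinHash~\cite{YW} keeps fine detail only for the smallest hashed values.

\begin{lemma}\label{lem_cut}
For all $0<T<1$ and $0<\tau<\infty$,
\[
V(T)\le\frac{\kappa}{\ln2}\int_0^\tau h(e^{-t})\frac{dt}{t}\ \bigg/\int_0^\tau F_T(e^{-t})\,dt .
\]
\end{lemma}
\begin{pf}
Fix a small $\delta>0$. Add an independent sketch of the same kind, with $\lceil\delta m\rceil$ in place of $m$ and thresholds $\gamma_i'$. Let $N(S)$ be its number of ones. The mean of $N(S)$ is $\bar N(|S|)$, where $\bar N(f)=\sum_i(1-e^{-\gamma'_if})$. Overwrite $u_j(S)$ by 1 whenever $N(S)>\bar N(\tau/\gamma_j)$. A position overwritten for $S$ is overwritten for every superset of $S$, so the result is mergeable.

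For $|S|=f\ge1$, we have $\Var(N(S))=O(\delta m)$, while $\bar N(f/(1\pm\delta))$ differs from $\bar N(f)$ by at least a constant times $\delta^2m$. We apply Bernstein's inequality. Except with probability exponentially small in $m$, all positions with $\gamma_jf\ge(1+\delta)\tau$ are overwritten and none with $\gamma_jf\le(1-\delta)\tau$ is.

Code the added sketch, and then the surviving positions, as in Lemma~\ref{lem_bits}. This takes $m\int_0^{(1+\delta)\tau}h(e^{-t})\,dt/t+O(\delta m)+o(m)$ nats. Now apply Lemma~\ref{lem_mse} with cutoff $(1-\delta)\tau$, and let $\delta\to0$.
\end{pf}

\subsection{Comparing with the 3-Cell MLE}

By (\ref{eqn_LKT}), the ratio $V(T)/(T(1-T))$ is the number of bits per hash that the best mergeable sketch needs in order to match the MLE of~\cite{LK11}. Theorems~\ref{thm_main} and~\ref{thm_low} give the following values.

\begin{center}
\begin{tabular}{l|cccccc}
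\hline
Containment $T$ & $\to1$ & $0.95$ & $0.9$ & $0.8$ & $0.5$ & $\to0$\\
Bits per hash & $3.257$ & $3.342$ & $3.435$ & $3.43$ to $3.65$ & $3.43$ to $4.70$ & $\sim\log_2(1/T)$\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item For $T\ge0.9$, the best possible saving over 64-bit hashed values is between 18-fold and 20-fold.
\item The target $\kappa_0$ matters little in this range. With $\kappa_0=0$ and $\tau=\infty$, the statistic $Y$ simply counts the first event in (\ref{eqn_cells}). By (\ref{eqn_mse}), this loses at most the factor $L(T)\le1.054$.
\end{itemize}

\section{Lower Bounds for All Mergeable Sketches}

Consider any mergeable sketch that uses $B$ bits. Let uniform elements of $\Omega$ arrive as a Poisson process of rate 1, and let $X_\lambda$ be the set of those that have arrived by time $\lambda$.

For now, fix the seed and an element $y$. We say that $S$ \emph{covers} $y$ if $\sigma(S\cup\{y\})=\sigma(S)$. By mergeability, this depends only on the state $\sigma(S)$, and every superset of a covering set also covers $y$. Define
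\[
Z_\lambda=1\{X_\lambda\text{ does not cover }y\},\qquad v(\lambda)=\E Z_\lambda,\qquad \mu=\int_0^\infty v(\lambda)\,d\lambda .
\]
The \emph{lifetime} of $y$ is the first time at which it is covered. Its mean $\mu$ is finite, because $y$ covers itself. For $0\le\theta<\lambda$, we also define
\begin{align*}
&\sigma^+_\lambda=\sigma(X_\lambda\cup\{y\}),\qquad \pi_{\theta,\lambda}=\E(Z_\lambda\mid\sigma_\lambda^+,X_\theta),\qquad\pi_\lambda=\pi_{0,\lambda},\\
&K(\theta,\lambda)=\E\ln\frac1{1-\pi_{\theta,\lambda}},\qquad g(\lambda)=\frac1\lambda\int_0^\lambda K(\theta,\lambda)\,d\theta .
\end{align*}
Thus $\pi_\lambda$ is the posterior probability that inserting $y$ changed the sketch. If $\mu=0$, then $v$, $\pi$, and $g$ vanish. We write $\langle\cdot\rangle$ for the average over the seed and a uniform $y$.

We record three elementary facts. First, if a union fails to cover $y$, then so does each part. Hence $v(s+t)\le v(s)v(t)$, which is the ``new better than used'' property of reliability theory~\cite{BP}. For $\mu>0$, it gives
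\begin{align}\label{eqn_nbu}
\int_\lambda^\infty v\le\mu\,v(\lambda),\qquad 1-\frac\lambda\mu\le v(\lambda)\le\min\left\{1,\frac{\mu^2}{\lambda^2}\right\}.
\end{align}
The lower bound on $v$ follows from $\mu\le\lambda+\mu v(\lambda)$. The upper bound follows from $\mu\ge\frac12\int_0^\lambda(v(x)+v(\lambda-x))\,dx\ge\lambda\sqrt{v(\lambda)}$.

Second, Jensen's inequality gives
\begin{align}\label{eqn_gv}
g(\lambda)\ge\E\ln\frac1{1-\pi_\lambda}\ge v(\lambda).
\end{align}

Third, let $P$ and $P^+$ be the laws of $\sigma(X_\lambda)$ and $\sigma_\lambda^+$ given $X_\theta$. The law $P^+$ is supported on states that cover $y$. For such a state $s$, the event $\{\sigma(X_\lambda)=s\}$ equals $\{\sigma^+_\lambda=s,\ Z_\lambda=0\}$. Hence
\begin{align}\label{eqn_ratio}
P(s)=(1-\pi_{\theta,\lambda}(s))\,P^+(s)\qquad\text{if $s$ covers $y$.}
\end{align}

\subsection{Charging the Storage to Single Elements}

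\begin{lemma}\label{lem_entropy}
For every $\lambda>0$, $\ \langle v(\lambda)\rangle\le\langle g(\lambda)\rangle\le(B\ln2)/\lambda$.
\end{lemma}
\begin{pf}
The first inequality is (\ref{eqn_gv}). The second is the chain rule in continuous time. Fix the seed and $\lambda$, and let $P_{\theta,S}$ be the law of $\sigma(X_\lambda)$ given $X_\theta=S$. It satisfies the backward equation $\partial_\theta P_{\theta,S}=-\E_y(P_{\theta,S\cup\{y\}}-P_{\theta,S})$. For $\theta<\lambda$, its support does not depend on $\theta$ and contains the support of $P_{\theta,S\cup\{y\}}$. With $P=P_{\theta,X_\theta}$ and $P^+=P_{\theta,X_\theta\cup\{y\}}$, we get
\begin{align*}
\frac{d}{d\theta}H(\sigma(X_\lambda)\mid X_\theta)&=\E\,\E_y\Big[H(P^+)-H(P)+\sum_s(P^+(s)-P(s))\ln P(s)\Big]\\
&=-\E\,\E_y\sum_sP^+(s)\ln\frac{P^+(s)}{P(s)}=-\E_yK(\theta,\lambda),
\end{align*}
by (\ref{eqn_ratio}). Integrating gives $\lambda\,\E_yg(\lambda)\le H(\sigma(X_\lambda))$. The entropy is at most $\ln 2$ times the expected code length. It remains to average over the seed.
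\end{pf}

We will see in Lemma~\ref{lem_fisher} that the information about $T$ is controlled by $\E F_T(\pi_\lambda)$. The next lemma, our main tool, compares this benefit with the cost $g$ over the whole life of one element.

\begin{lemma}\label{lem_key}
There is a fixed integrable function $G\ge0$ on $(0,\infty)$ with the following property. For every mergeable $\sigma$, every $y$ with $\mu>0$, and every $T\in[0.9,1)$,
\begin{align}\label{eqn_key}
\int_0^\infty\E F_T(\pi_\lambda)\,d\lambda\ \le\ \frac{L(T)}{h_0}\int_0^\infty\min\{g(\lambda),\,G(\lambda/\mu)\}\,d\lambda .
\end{align}
\end{lemma}
\begin{pf}
See Appendix~\ref{app_key}.
\end{pf}

Equality holds when $\sigma$ records which cells of a partition of $\Omega$ have been hit. The function $G$ serves only to pass to a finite range of set sizes, which we do next. Define
\[
C_1(T)=\frac{L(\max\{T,0.9\})}{H_0}\max\left\{1,\frac{0.9}{T}\right\},\qquad C_2(T)=\sup_{0<x<1}\frac{F_T(x)}{\log_2\frac1{1-x}},
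\]
and let $C(T)=\min\{C_1(T),C_2(T)\}$. These functions are continuous on $(0,1)$.

\begin{lemma}\label{lem_window}
As $M\to\infty$,
\[
\int_n^{Mn}\langle\E F_T(\pi_\lambda)\rangle\,d\lambda\le(C(T)+o(1))\,B\ln M .
\]
The $o(1)$ term is uniform in $n$, in $B$, in the sketch, and in $T$ on compact subsets of $(0,1)$.
\end{lemma}
\begin{pf}
The bound with $C_2$ follows from (\ref{eqn_gv}) and Lemma~\ref{lem_entropy}. For $T<0.9$ we have $F_T\le(0.9/T)F_{0.9}$. It therefore suffices to prove the bound with $C_1$ for $T\ge0.9$, where $F_T(x)\le2x$. We divide the pairs (seed, $y$) into three classes.

If $\mu<n$, then $\int_n^\infty v\le nv(n)$ by (\ref{eqn_nbu}). By Lemma~\ref{lem_entropy}, this class contributes $O(B)$.

If $\mu>Mn$, then $v(Mn/2)\ge1/2$ by (\ref{eqn_nbu}). By Lemma~\ref{lem_entropy}, this class has probability $O(B/(Mn))$, so it also contributes $O(B)$.

Suppose $n\le\mu\le Mn$. Let $A\ge4$, and let $\epsilon_A$ be the integral of $G$ outside $[1/A,A]$. By (\ref{eqn_nbu}) and (\ref{eqn_gv}), $\int_{\mu/A}^{A\mu}g\ge\mu(1-2/A)\ge\mu/2$. Lemma~\ref{lem_key} now gives
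\[
\int_0^\infty\E F_T(\pi_\lambda)\,d\lambda\le\frac{L(T)}{h_0}\left(\int_{\mu/A}^{A\mu}g+\epsilon_A\mu\right)\le\frac{L(T)}{h_0}(1+2\epsilon_A)\int_{n/A}^{AMn}g .
\]
By Lemma~\ref{lem_entropy}, this class contributes at most $(L(T)/H_0)(1+2\epsilon_A)B\ln(A^2M)$. Take $A=\ln M$.
\end{pf}

In the limit $T\to1$, the integrand becomes the probability that a new element changes the state. For linearizable sketches, that limiting inequality is due to Pettie, Wang and Yin~\cite{PWY}. For $T<1$, the function $F_T$ is strictly convex, and the whole distribution of $\pi_\lambda$ matters.

\subsection{Review of the van Trees Inequality}

Suppose an observation has finitely many outcomes, with positive probabilities $p_i(t)$ that are smooth in $t$. Its Fisher information is $\mathcal I(t)=\sum_ip_i'(t)^2/p_i(t)$, the second moment of the score $p_i'/p_i$. If the observation is a function of more complete data, its score is the conditional expectation of the complete score.

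Let $t$ be drawn from a smooth density $\omega$ on a closed interval, vanishing at the endpoints, with $J=\int\omega'^2/\omega<\infty$. The van Trees inequality~\cite{GL} states that every estimator, biased or not, satisfies
\begin{align}\label{eqn_vt}
\E(\hat t-t)^2\ge\frac1{\E\,\mathcal I(t)+J}.
\end{align}
If an independent seed is also observed, (\ref{eqn_vt}) holds with $\mathcal I$ averaged over the seed.

\subsection{The Fisher Information about Containment}

Fix $f>0$, $\rho\in(0,1)$, and $t\in(0,1)$. Take three independent samples of uniform elements of $\Omega$, whose sizes are Poisson with means
\begin{align}\label{eqn_model}
\rho ft\ \ (\text{in both sets}),\qquad\rho f(1-t)\ \ (\text{in $S_2$}),\qquad f-\rho ft\ \ (\text{in $S_1$}).
\end{align}
Let $\mathcal I(t,f)$ be the Fisher information about $t$ in the seed, $\sigma(S_1)$, and $S_2$.

The elements of $S_2$ interact through $\sigma$, so their contributions to $\mathcal I$ need not add up. We remove the interaction by hiding $S_2$ in a larger pool.

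\begin{lemma}\label{lem_fisher}
If $2\rho M<1$, then
\[
\frac1{\ln M}\int_n^{Mn}\mathcal I(t,f)\,\frac{df}f\le\frac{\rho B}{1-2\rho M}\cdot\frac{C(t)+o(1)}{1-t},
\]
where $o(1)$ is as in Lemma~\ref{lem_window} and does not depend on $\rho$.
\end{lemma}
\begin{pf}
Fix $t$ and $f\in[n,Mn]$. Put $p=2\rho f/n\le2\rho M$ and $\lambda=f-tn/2$. Draw a pool $W=(w_i)$ of Poisson$(n/2)$ uniform elements, and independent marks $\eta_i\sim\text{Bernoulli}(p)$. Let $S_2$ consist of the marked elements. For $t'$ near $t$, draw bits $\xi_i$, independent given the marks, with
\[
\PP(\xi_i=1\mid\eta_i)=t+(t'-t)\frac{\eta_i-p}{1-p}.
\]
Let $S_1=\{w_i:\xi_i=1\}\cup X_\lambda$, with $X_\lambda$ independent of the rest. By Poisson thinning, this is exactly the model (\ref{eqn_model}) with parameter $t'$.

At $t'=t$, the complete score is
\[
\sum_i\frac{\eta_i-p}{1-p}\cdot\frac{\xi_i-t}{t(1-t)},
\]
and the marks are independent of $W$, $\xi$, and $\sigma(S_1)$. Let $U_i$ be the conditional expectation of $(\xi_i-t)/(t(1-t))$ given the seed, $W$, and $\sigma(S_1)$. Revealing $W$ and the marks can only increase the information. The marks are independent of the $U_i$, so all cross terms vanish:
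\begin{align}\label{eqn_pool}
\mathcal I(t,f)\le\E\Big(\sum_i\frac{\eta_i-p}{1-p}U_i\Big)^2=\frac p{1-p}\,\E\sum_iU_i^2 .
\end{align}

We increase the $i$-th term further by revealing all $\xi_j$ with $j\ne i$. Put $y=w_i$ and $S_0=\{w_j:j\ne i,\ \xi_j=1\}$. The map $\sigma_0(S)=\sigma(S\cup S_0)$ is mergeable. Let $P$ and $P^+$ be the laws of $\sigma_0(X_\lambda)$ and $\sigma_0(X_\lambda\cup\{y\})$. The observed state has law $tP^++(1-t)P$. By (\ref{eqn_ratio}) with $\theta=0$, applied to $\sigma_0$, the term becomes
\[
\sum_s\frac{(P^+(s)-P(s))^2}{tP^+(s)+(1-t)P(s)}=\frac{\E\pi_\lambda}{1-t}+\E\frac{\pi_\lambda^2}{1-(1-t)\pi_\lambda}=\frac{\E F_t(\pi_\lambda)}{1-t}.
\]
The two summands come from the states that do not cover $y$ and from those that do.

The expected sum over a Poisson$(n/2)$ pool is $n/2$ times the expectation for one extra uniform element $y$. For this element, $S_0$ is an independent copy of $X_{tn/2}$. Regard $S_0$ as part of the seed. Then $\sigma_0$ is a mergeable sketch that uses $B$ bits, and its distribution does not depend on $f$. From (\ref{eqn_pool}),
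\[
\frac{\mathcal I(t,f)}f\le\frac{\rho}{(1-2\rho M)(1-t)}\,\big\langle\E F_t(\pi_{f-tn/2})\big\rangle ,
\]
where the average refers to $\sigma_0$. Integrate over $f$, and apply Lemma~\ref{lem_window} to $\sigma_0$ on $[n/2,Mn]$.
\end{pf}

\subsection{Proofs of Theorems~\ref{thm_main} and~\ref{thm_low}}

\begin{lemma}\label{lem_lower}
For all $0<T<1$, $V(T)\ge(1-T)/C(T)$, even if the estimator is given all of $S_2$.
\end{lemma}
\begin{pf}
Fix $I$, $M$, and $\rho<1/(2M)$. Fix a prior as in (\ref{eqn_vt}) on a closed subinterval $I'$ of $I\cap(0,1)$. Consider sketches and estimators for which the supremum in (\ref{eqn_risk}) is at most a constant $\mathcal R$, along a sequence $B\to\infty$. We may assume that $\hat T\in[0,1]$. Let $n=B^9$, $f\in[n,Mn]$, and $t\in I'$, and draw $(S_1,S_2)$ from (\ref{eqn_model}).

The estimator expects the exact size of $S_1$, which the observation in Lemma~\ref{lem_fisher} omits. We therefore pad the sample forming $S_1$ with independent uniform elements until it has $f'=\lceil f+f^{2/3}\rceil$ entries. Call the resulting set $S_1'$. Each of the following holds with probability $1-O(B^{-2})$, uniformly in $f$ and $t$.
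\begin{itemize}
\item The number of padding elements needed lies between $0$ and $3f^{2/3}$, by Chebyshev's inequality.
\item All sampled elements are distinct, since $f^2/D=O(B^{-2})$.
\item The containment of $(S_1',S_2)$ is within $1/B$ of $t$, and $|S_2|/(\rho f')$ is within $1/B$ of 1, by Chebyshev's inequality.
\item $\sigma(S_1')=\sigma(S_1)$. Indeed, by Lemma~\ref{lem_entropy}, each of the first $3f^{2/3}$ candidate padding elements is left uncovered by $S_1$ with probability at most $B/f$.
\end{itemize}
The pair $(S_1',S_2)$ is independent of the seed. Running the estimator on $\sigma(S_1)$, $S_2$, and the number $f'$ therefore estimates $t$ with mean square error at most $(\mathcal R+o(1))/(\rho B)$ as $B\to\infty$. By (\ref{eqn_vt}),
\[
\E_t\,\mathcal I(t,f)+J\ge\frac{\rho B}{\mathcal R+o(1)}\qquad\text{for all }f\in[n,Mn].
\]
Average over $f$ with the weight $df/(f\ln M)$, apply Lemma~\ref{lem_fisher}, and let $B\to\infty$. This gives
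\[
\frac1{\mathcal R}\le\frac1{1-2\rho M}\,\max_{t\in I'}\frac{C(t)+o_M(1)}{1-t}.
\]
Now let $\rho\to0$, then $M\to\infty$, and then shrink $I$ to $T$.
\end{pf}

For $T\ge0.9$, we have $C(T)\le L(T)/H_0$. Lemma~\ref{lem_lower} and (\ref{eqn_upper}) thus prove Theorem~\ref{thm_main}.

For $T<0.9$, the bound $C\le C_1$ gives $V(T)\ge T(1-T)H_0/(0.9\,L(0.9))\ge3.43\,T(1-T)$. Together with (\ref{eqn_upper}), this is the first part of Theorem~\ref{thm_low}.

Now let $T\to0$. Take $\tau=T/\ln(1/T)$ in Lemma~\ref{lem_cut}. The first integral there is $(1+o(1))\tau\ln(1/T)$. The second is $(1+o(1))\tau/T$, since $F_T(e^{-t})=1/(T+e^t-1)$. This gives $V(T)\le(1+o(1))T\log_2(1/T)$. For the reverse inequality, write
\[
\frac{\ln2}{C_2(T)}=\inf_{0<z<1}\frac{(T+\kappa z)\ln(1/z)}{1-z}.
\]
If $z\le T\ln(1/T)$, the expression is at least $T\ln(1/z)\ge(1-o(1))T\ln(1/T)$. Otherwise it is at least $\kappa z\ge\kappa T\ln(1/T)$. Lemma~\ref{lem_lower} completes the proof of Theorem~\ref{thm_low}.

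\section{Conclusion}

Pairs of low resemblance and high containment are those for which the standard use of minwise hashing wastes the most information. For such pairs, we have determined the best tradeoff between storage and accuracy over all mergeable sketches and all estimators. For $T\ge0.9$, it is optimal to keep one threshold bit of each minimum and to compress these bits. For small $T$, it is better to keep only the bits that are rarely set, and we have found the asymptotic cost there as well.

Two questions remain open. The number $0.9$ comes from our estimates, and we know neither the smallest $T$ for which (\ref{eqn_main}) holds nor the exact value of $V(T)$ below it. Also, our results concern the limit $f_2/f_1\to0$, and we do not know the exact constant at a fixed size ratio.

\appendix

\section{Proof of Lemma~\ref{lem_key}}\label{app_key}

Both sides of (\ref{eqn_key}) scale linearly with the unit of time, so we assume $\mu=1$. Integrals without limits are over $(0,\infty)$. Define
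\[
\bar v(\lambda)=\int_\lambda^\infty v,\qquad r(\lambda)=v(\lambda)-\bar v(\lambda),\qquad s(\lambda)=\sqrt{\Var(\pi_\lambda)},\qquad\ell(u)=-\ln(1-e^{-u}).
\]
By (\ref{eqn_nbu}), $r\ge0$ and $v\le v_*$, where $v_*(\lambda)=\min\{1,\lambda^{-2}\}$. We measure the distance from the Flajolet--Martin sketch by
\[
\Delta_1=\int v\,r,\qquad\Delta_2=\int\Big(1+\frac v4\Big)s^2 .
\]
The first vanishes when the lifetime is exponential. The second vanishes when $\pi_\lambda$ does not depend on the state. We bound the gain in information from above, and the extra entropy from below, by multiples of $\Delta_1$ and $\Delta_2$.

\subsection{The Gain in Information}

Write $F=F_T$. For $x,v\in[0,1]$, we have the identity
\[
F(x)=F(v)+F'(v)(x-v)+\frac{\kappa(x-v)^2}{(1-\kappa x)(1-\kappa v)^2}.
\]
Here $1-\kappa x\ge T$. For $\kappa\le0.1$, convexity in $v$ and $0.9^{-2}<5/4$ give $(1-\kappa v)^{-2}\le1+v/4$. Since $\E\pi_\lambda=v(\lambda)$, it follows that $\int\E F(\pi_\lambda)\,d\lambda\le\int F(v)+(\kappa/T)\Delta_2$.

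Next, $F(v)\le v/(1-\kappa\bar v)+(\kappa/T^2)\,v\,r$. As $\bar v'=-v$ and $\bar v(0)=1$, the first term integrates to $\int_0^1dx/(1-\kappa x)=L(T)$. Hence
\begin{align}\label{eqn_gain}
\int\E F(\pi_\lambda)\,d\lambda\le L(T)+\frac\kappa{T^2}\Delta_1+\frac\kappa T\Delta_2 .
\end{align}

\subsection{Splitting the Entropy}

For $x\in[0,1)$ and $c\in(0,1)$, we claim that
\begin{align}\label{eqn_taylor}
\ln\frac1{1-x}\ge\ln\frac1{1-c}+\frac{x-c}{1-c}+\frac{3+c}{6(1-c)}(x-c)^2 .
\end{align}
Indeed, since $x\ge0$, the Taylor remainder divided by $(x-c)^2$ is
\[
\int_0^1\frac{(1-z)\,dz}{(1-c-z(x-c))^2}\ge\int_0^1\frac{(1-z)\,dz}{(1-c(1-z))^2}=\sum_{j\ge0}\frac{j+1}{j+2}c^j\ge\frac12+\frac{2c}{3(1-c)}=\frac{3+c}{6(1-c)}.
\]

Fix $0<\theta<\lambda$, and put $u=\lambda-\theta$ and $c=v(\lambda)/v(\theta)$. Then $0<c\le v(u)<1$. If $Z_\theta=0$, then $\pi_{\theta,\lambda}=0$. Given $Z_\theta=1$, the mean of $\pi_{\theta,\lambda}$ is $c$. So (\ref{eqn_taylor}) gives $K(\theta,\lambda)\ge-v(\theta)\ln(1-c)+K_2(\theta,\lambda)$, where
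\[
K_2(\theta,\lambda)=\frac{3+c}{6(1-c)}\,\E(\pi_{\theta,\lambda}-cZ_\theta)^2 .
\]
We bound the convex function $-\ln(1-c)$ below by its tangent at $e^{-u}$. This gives $K\ge K_1+K_2$, where
\begin{align}\label{eqn_K1}
K_1(\theta,\lambda)=v(\lambda)+v(\theta)\ell(u)-\frac{v(\theta)-v(\lambda)}{e^u-1}.
\end{align}
Let $g_i(\lambda)=\lambda^{-1}\int_0^\lambda K_i(\theta,\lambda)\,d\theta$ for $i=1,2$.

Since $0\le\pi_{\theta,\lambda}\le1$, we have $\E(\pi_{\theta,\lambda}-cZ_\theta)^2\le v(\theta)c(1-c)$, and so $K_2\le v(\lambda)$. Dropping the last term of (\ref{eqn_K1}), we obtain
\begin{align}\label{eqn_G}
g_1+g_2\le\min\{g,G\},\qquad G(\lambda)=2v_*(\lambda)+\frac1\lambda\int_0^\lambda v_*(\theta)\ell(\lambda-\theta)\,d\theta .
\end{align}
The function $G$ is integrable. It is $O(\ln(1/\lambda))$ near 0, and for $\lambda\ge1$ its second term is at most the convolution of two integrable functions.

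\subsection{The Cost of a Non-Exponential Lifetime}

We show that
\begin{align}\label{eqn_cost1}
\int g_1\ge h_0+\frac13\Delta_1 .
\end{align}

Let $\zeta$ be the lifetime, so that $v(\lambda)=\E\,1\{\lambda<\zeta\}$. The expression (\ref{eqn_K1}) is linear in $v$. Integrating its three terms, and using $\ell'(u)=-1/(e^u-1)$, we get $\int g_1=\E\Phi(\zeta)$, where
\[
\Phi(t)=t+\int\ell(u)\ln\Big(1+\frac tu\Big)du-\int_t^\infty\frac{\ell(\lambda-t)-\ell(\lambda)}\lambda\,d\lambda .
\]
The last integral is bounded uniformly in $t$, because $0\le\ell(\lambda-t)-\ell(\lambda)\le\ln\frac\lambda{\lambda-t}$. The other two terms have finite expectations because $G$ is integrable. This justifies the exchange of integrals.

If $\zeta$ is exponential with mean 1, then $K_1=e^{-\theta}\ell(u)$. Since $e^u\ell(u)$ is the derivative of $(e^u-1)\ell(u)+u$, we get $g_1(\lambda)=h(e^{-\lambda})/\lambda$. In this case $\E\Phi(\zeta)=h_0$, by (\ref{eqn_H0}).

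Write the last integral in $\Phi$ as $\int\ell(u)/(t+u)\,du-\int_t^\infty\ell(\lambda)/\lambda\,d\lambda$. Differentiating twice gives
\[
-\Phi''(t)=\int\frac{\ell(u)\,du}{(t+u)^2}+\left[\int\frac{2\ell(u)\,du}{(t+u)^3}-\frac{\ell(t)}{t^2}+\frac{\ell'(t)}t\right].
\]
The bracket is nonnegative. To see this, note that $u\ell'(u)$ is increasing, so $\ell(u)\ge\ell(t)+t\ell'(t)\ln(u/t)$. Integrate this inequality against the probability density $2t^2/(t+u)^3$, under which $\ln(u/t)$ has mean $-1$. We conclude that
\begin{align}\label{eqn_concave}
-\Phi''(t)\ge\int\frac{\ell(u)\,du}{(t+u)^2}.
\end{align}

Thus $\Phi$ is concave. It is bounded near 0 and $\Phi'(\infty)=1$, so
\[
\Phi(x)=\Phi(0+)+x+\int\min\{x,t\}\,(-\Phi''(t))\,dt .
\]
We have $\E\zeta=1$ and $\E\min\{\zeta,t\}=1-\bar v(t)$. Subtracting the exponential case gives
\[
\int g_1-h_0=\int\big(e^{-t}-\bar v(t)\big)(-\Phi''(t))\,dt .
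\]
The function $d(t)=e^{-t}-\bar v(t)$ satisfies $d'+d=r$ and $d(0)=0$. Hence $d(t)=\int_0^te^{x-t}r(x)\,dx$, and (\ref{eqn_concave}) gives
\[
\int g_1-h_0\ge\int r(x)\left[\iint\frac{e^{-z}\ell(u)}{(x+z+u)^2}\,dz\,du\right]dx .
\]
Finally,
\[
\frac1{(x+z+u)^2}\ge\frac{v_*(x)}{(1+z+u)^2}\ge v(x)\,\frac{e^{1-z-u}}4,
\]
where we used $(1+w)/2\le e^{(w-1)/2}$. Since $\int e^{-u}\ell(u)\,du=1$, the last bracket is at least $(e/8)v(x)\ge v(x)/3$. This proves (\ref{eqn_cost1}).

\subsection{The Cost of a Varying Posterior}

We show that
\begin{align}\label{eqn_cost2}
\int g_2\ge\frac14\Delta_2 .
\end{align}
The variance of $\pi_\lambda$ is either recent, in which case $K_2$ pays for it, or inherited from an earlier state. Mergeability makes the inherited part telescope.

Fix $0<\alpha\le1/2$, and let $\theta=\alpha\lambda$. Put $\phi=\pi_\lambda-v(\lambda)$ and $\phi_\theta=\E(\phi\mid X_\theta)$. By mergeability, $\sigma^+_\lambda$ is determined by $\sigma^+_\theta$ and the later arrivals. Hence $\phi_\theta$ is a function of $\sigma_\theta^+$.

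We also have $\E\phi_\theta^2\le\alpha\,\E\phi^2$, by the tensorization of maximal correlation~\cite{Wit}. In detail, the pairs $(1\{x\in X_\theta\},1\{x\in X_\lambda\})$ are independent over $x\in\Omega$. If each $x$ arrives at rate $\nu$, the squared correlation within a pair is $(e^{\nu\theta}-1)/(e^{\nu\lambda}-1)\le\alpha$. The bound follows by expanding the mean-zero function $\phi$ in products of standardized coordinates.

Let $\varepsilon^2=\E(\pi_{\theta,\lambda}-cZ_\theta)^2$, with $c=v(\lambda)/v(\theta)$ as before. Then
\[
s(\lambda)^2=\E[\pi_{\theta,\lambda}\phi]=\E[(\pi_{\theta,\lambda}-cZ_\theta)\phi]+c\,\E[(\pi_\theta-v(\theta))\phi_\theta].
\]
The Cauchy--Schwarz inequality gives
\begin{align}\label{eqn_rec}
s(\lambda)\le\varepsilon+c\sqrt\alpha\,s(\theta).
\end{align}

Write $p=v(\theta)$ and $v=v(\lambda)=cp$. Since $\theta\le\lambda-\theta$, we have $c\le v(\lambda-\theta)\le p$, and so $c^2\le v\le c$. Define the potential
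\[
\Psi(\lambda)=\frac{v(\lambda)}{1-v(\lambda)}\,s(\lambda)^2 .
\]
It is integrable, because $s^2\le v(1-v)$. Applying the Cauchy--Schwarz inequality to (\ref{eqn_rec}) gives
\[
s(\lambda)^2\le Q\cdot\big(2K_2(\theta,\lambda)+\alpha\Psi(\theta)\big),\qquad Q=\frac{3(1-c)}{3+c}+\frac{c^2(1-p)}p .
\]
From $c\le p$ we get $c^2(1-p)/p\le c-v$, and so $Q\le1-v-c(1-c)/(3+c)$. Therefore
\[
\frac1Q-\frac1{1-v}\ge\frac{c(1-c)}{(3+c)(1-v)^2}\ge\frac{c}{(3+c)(1-c)(1+c)^2}\ge\frac c4\ge\frac v4 .
\]
The second step uses $v\ge c^2$. The third holds because the denominator equals $w(4-w)\le4$, with $w=(1+c)^2$. Since $1/(1-v)=1+v/(1-v)$, we arrive at
\[
\Big(1+\frac{v(\lambda)}4\Big)s(\lambda)^2+\Psi(\lambda)-\alpha\Psi(\alpha\lambda)\le2K_2(\alpha\lambda,\lambda).
\]
When we integrate over $\lambda$, the two potential terms cancel. Hence $\int K_2(\alpha\lambda,\lambda)\,d\lambda\ge\Delta_2/2$ for every $\alpha\le1/2$. As $K_2\ge0$ and $g_2(\lambda)=\int_0^1K_2(\alpha\lambda,\lambda)\,d\alpha$, this proves (\ref{eqn_cost2}).

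\subsection{Combining the Bounds}

For $\kappa\le0.1$, the bounds $L(T)\ge1+\kappa/2$ and $h_0<2.258$ give
\[
\frac{h_0\,\kappa}{T\,L(T)}\le\frac{2.258\times0.1}{0.9\times1.05}<0.24<\frac14,\qquad\frac{h_0\,\kappa}{T^2L(T)}<\frac{0.24}{0.9}<\frac13 .
\]
By (\ref{eqn_gain}), (\ref{eqn_cost1}), (\ref{eqn_cost2}), and (\ref{eqn_G}),
\[
\int\E F_T(\pi_\lambda)\,d\lambda\le\frac{L(T)}{h_0}\Big(h_0+\frac{\Delta_1}3+\frac{\Delta_2}4\Big)\le\frac{L(T)}{h_0}\int(g_1+g_2)\le\frac{L(T)}{h_0}\int\min\{g,G\}.
\]
This is (\ref{eqn_key}).\hfill$\Box$

\end{document}
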